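# Lifted MAP Inference for Markov Logic Networks by Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main result of Sarkhel, Venugopal, Singla and Gogate on MAP inference in Markov logic networks (MLNs). The result has two parts: (i) if no formula repeats a logical variable, then MAP inference reduces to a Markov network with one counting variable per predicate; and (ii) if no formula repeats a predicate either, then it reduces to weighted Max-SAT with one Boolean variable per predicate. We derive both parts from one identity: the weight of a world is the expected weight of a fixed propositional theory under independent coin flips. Part (i) holds because the biases of the coins depend only on the counts. Part (ii) holds because an average is at most a maximum. The proof uses no induction, conditioning or lifting rule.

## 1 Introduction

A Markov logic network [3] describes a large graphical model by a few weighted first-order formulas. Lifted inference aims to answer queries without building that model. Sarkhel et al. [11] showed how to do this for MAP queries in *non-shared* MLNs, in which no formula repeats a logical variable. They proved that the probability of a world depends only on how many groundings of each predicate are true. They also proved that, in the absence of self-joins, some MAP world makes each predicate true everywhere or false everywhere.

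Their proof treats the two parts separately. The first invokes the generalized binomial rule [6] and conditions on the predicates inductively. The second derives a multilinear polynomial in the counts and locates its maximum by another induction. A further argument then identifies the resulting problem with a Max-SAT instance.

Other routes are known to each part. Exchangeability [9] explains why counts can suffice, but does not locate the optimum. The shortest route we know to the second part is the single occurrence rule of Mittal et al. [8]. Its proof splits the MLN into one subtheory per constant, fixes the atoms common to the subtheories, and matches their optima by renaming. The rule is then applied to one class of variables after another. Sharma et al. [12] extend it to marginal MAP through four problem transformations and a convexity argument. Closest in spirit to our proof is the earlier work of Apsel and Brafman [1]. They observe that a single parfactor with no recurring predicate is maximized by using its best table entry everywhere. They bring other models into that form by an iterative procedure of anchoring, alignment and fusion, whose output depends on the fusions chosen.

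In this paper, we write down the propositional theory first and show that the weight of *every* world is an average of its values. This takes one lemma, with a one-paragraph proof that also covers self-joins. The counting theorem, the existence of a uniform optimum and the Max-SAT reduction all follow directly. No intermediate MLN is constructed, and no step is iterated over predicates, variables or formulas.

The ingredients are classical. Reading a fraction of true groundings as a probability is the random substitution view of formulas [5, 7]. Reading a multilinear polynomial as an expectation over independent bits is standard in pseudo-Boolean optimization and randomized rounding [2, 4], and the existence of a maximum at a vertex goes back at least to Rosenberg [10]. For clauses without self-joins, expanding our identity gives the polynomial in Eq. (4) of [11]. Our contribution is the proof obtained by sampling ground atoms once for all formulas and leaving the expectation unexpanded.

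Section 2 fixes notation, and Section 3 contains the whole proof. Section 4 gives two further uses of the method, including the single occurrence rule, and Section 5 concludes.

## 2 Notation and Preliminaries

### 2.1 First-order Logic

A *formula* is a Boolean combination of atoms, without quantifiers, function symbols or equality. This includes the clauses considered in [11]. Each logical variable $x$ has a finite nonempty domain $\Delta_x$. A *grounding* of a formula $f$ assigns to each of its variables a constant from that variable's domain. Different variables may receive the same constant. We write $D_f$ for the number of groundings of $f$.

### 2.2 Markov Logic

An MLN $\mathcal M$ is a finite set of pairs $(f,w)$, where $f$ is a formula and $w$ is a real weight of either sign. As in [11], all MLNs are *normal*: formulas contain no constants, and variables in the same argument position of the same predicate have the same domain.

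Let $\mathtt R_1,\dots,\mathtt R_n$ be the predicates occurring in $\mathcal M$. Let $G_i$ be the set of ground atoms of $\mathtt R_i$, and let $d_i=|G_i|$. A *world* $\omega$ gives each ground atom $g$ a value $\omega(g)\in\{0,1\}$. The *count* $a_i(\omega)$ is the number of true atoms in $G_i$. A world is *uniform* if it is constant on each $G_i$.

### 2.3 MAP Inference in MLNs

Let $N(f,\omega)$ be the number of groundings of $f$ that are true in $\omega$. The *weight* of $\omega$ is

$$W(\omega)=\sum_{(f,w)\in\mathcal M} w\,N(f,\omega),$$

and its probability is proportional to $\exp W(\omega)$. A *MAP world* is a maximizer of $W$. Inference is *domain liftable* [13] if, for fixed weighted formulas, it takes time polynomial in the domain sizes.

## 3 Averaging Formulation of MAP Inference

We associate a small propositional theory with each MLN.

**Definition 1.** An MLN is *non-shared* if no logical variable occurs twice in one formula. It has *no self-joins* if no predicate occurs twice in one formula.

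**Definition 2.** For a formula $f$, let $f'$ be the propositional formula obtained by replacing the $k$-th occurrence of $\mathtt R_i$ in $f$, together with its arguments, by a proposition $v_{ik}$. All formulas draw on the same propositions. The *skeleton* of $\mathcal M$ has one formula $f'$, of weight $wD_f$, for each $(f,w)\in\mathcal M$. Its weight under a truth assignment $b$ is

$$S(b)=\sum_{(f,w)\in\mathcal M} w\,D_f\,f'(b).$$

### 3.1 Non-Shared MLNs

**Example 1.** Let $f=\mathtt R_1(x)\vee\neg\mathtt R_1(y)$ over three constants, and suppose that exactly one ground atom is true. Then $7$ of the $9$ groundings of $f$ are true. Now make each proposition of $f'=v_{11}\vee\neg v_{12}$ true independently with probability $1/3$. Then $f'$ is true with probability $1-\frac23\cdot\frac13=\frac79$.

This agreement holds for all formulas at once.

**Lemma 1.** *Let $\omega$ be a world of a non-shared MLN. Let $B=(B_{ik})$ assign independent random bits to the propositions of the skeleton, with $\Pr[B_{ik}=1]=a_i(\omega)/d_i$. Then*

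$$W(\omega)=\mathbb E\,S(B).\tag{1}$$

*Proof.* For each proposition $v_{ik}$, independently draw an atom $g_{ik}$ uniformly from $G_i$. The bits $B_{ik}=\omega(g_{ik})$ have the stated distribution. A formula $f$ has no constants and repeats no variable, so choosing a grounding of $f$ is the same as freely choosing an atom of $G_i$ for each occurrence of each $\mathtt R_i$. Putting $g_{ik}$ at the $k$-th occurrence of $\mathtt R_i$ therefore gives a uniformly random grounding of $f$, and its truth value in $\omega$ is $f'(B)$. Hence $N(f,\omega)=D_f\,\mathbb E f'(B)$. Multiply by $w$ and sum over the formulas. □

The last step is linearity of expectation, so it does not matter that different formulas use the same bits. We now deduce the results of [11], numbered as they are there.

**Theorem 1.** *In a non-shared MLN, worlds with the same counts have the same probability.*

*Proof.* The distribution of $B$ in (1) depends only on the counts. □

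**Theorem 2.** *MAP inference in a non-shared MLN reduces to MAP inference in a Markov network with $n$ variables $a_i\in\{0,\dots,d_i\}$ and one potential per formula. In particular, it is domain liftable.*

*Proof.* Give $(f,w)$ the log-potential $wD_f\,\mathbb E f'(B)$, where the bits have biases $a_i/d_i$. This is a function of the counts of the predicates in $f$. By (1), the log-potentials sum to the weight of any world with counts $(a_1,\dots,a_n)$. Every count vector is realized by a world, obtained by making any $a_i$ atoms of each $G_i$ true and the rest false. Thus an optimal count vector yields a MAP world.

For fixed formulas, a log-potential is evaluated in a constant number of arithmetic operations by summing over the truth table of $f'$. (For a clause, $\mathbb E f'(B)$ is just one minus the product of the probabilities that its literals are false.) There are $\prod_i(d_i+1)$ count vectors to try, and this number is polynomial in the domain sizes. □

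### 3.2 Non-Shared MLNs without Self-Joins

Without self-joins, the skeleton has exactly one proposition per predicate, so its assignments are the vectors $b\in\{0,1\}^n$. Let $\omega_b$ be the uniform world that gives every atom of $G_i$ the value $b_i$.

**Example 2.** Following an example in [11], take $(\mathtt R_1(x)\vee\mathtt R_2(y),-4)$, $(\mathtt R_1(x),5)$ and $(\mathtt R_2(y),3)$ over five constants. At $b=00,10,01,11$, the skeleton has weights $0,-75,-85,-60$. A world with counts $(2,1)$ has weight $-4\cdot13+5\cdot2+3=-39$. This is an average of the four skeleton weights,

$$-39=\tfrac{12}{25}(0)+\tfrac{8}{25}(-75)+\tfrac{3}{25}(-85)+\tfrac{2}{25}(-60),$$

so it cannot exceed the largest of them.

**Theorem 3.** *A non-shared MLN without self-joins has a uniform MAP world. More precisely, $W(\omega_b)=S(b)$ for all $b$, and $\omega_{b^*}$ is a MAP world whenever $b^*$ maximizes $S$.*

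*Proof.* For the world $\omega_b$, we have $B=b$ with certainty, so (1) gives $W(\omega_b)=S(b)$. For an arbitrary world $\omega$, it gives

$$W(\omega)=\mathbb E\,S(B)\le S(b^*)=W(\omega_{b^*}).\qquad\square$$

When the formulas are clauses, so are those of the skeleton. Theorem 3 therefore already contains the final reduction, with the same instance as in [11].

**Corollary 1.** *MAP inference in a non-shared MLN of weighted clauses without self-joins reduces to weighted Max-SAT on its skeleton, which has $n$ variables. The two problems have the same optimal value.*

This completes the proof of the main result.

*Remark.* The abstract of [11] describes the counting variables as having $d_i$ values. Its formal development uses the $d_i+1$ values $0,\dots,d_i$, as we do, and no count can be discarded in general. Indeed, over $d$ constants, the clauses $(\neg\mathtt R(x)\vee\neg\mathtt R(y),1)$ and $(\mathtt R(x),2t)$ give a world with count $a$ the weight $d^2+t^2-(a-t)^2$. For each $t\in\{0,\dots,d\}$, the only optimal count is $t$. This also shows that Theorem 3 can fail when self-joins are allowed.

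## 4 Extensions

The following two results are not needed for Section 3.

### 4.1 All MAP Worlds

The equality case of the inequality in Theorem 3 describes every optimum, uniform or not.

**Proposition 1.** *In a non-shared MLN without self-joins, $\omega$ is a MAP world if and only if $(\omega(g_1),\dots,\omega(g_n))$ maximizes $S$ for every choice of $g_1\in G_1,\dots,g_n\in G_n$.*

*Proof.* By Lemma 1 and Theorem 3, $\omega$ is a MAP world exactly when $\mathbb E\,S(B)=\max S$. This holds exactly when every value that $B$ takes with positive probability maximizes $S$. These values are the vectors in the statement. □

### 4.2 The Single Occurrence Rule

Sampling constants in place of atoms proves the more general rule of Mittal et al. [8], which allows shared variables.

Take any normal MLN and rename its variables so that different formulas use different ones. Consider the equivalence relation on variables generated by occupying the same argument position of the same predicate. Each class has a common domain, and each argument position belongs to one class. A class is *single occurrence* if no formula contains two distinct variables from it.

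**Proposition 2** (Mittal et al. [8])**.** *Let $E_1,\dots,E_r$ be distinct single occurrence classes, with domains $\Delta_1,\dots,\Delta_r$. There is a MAP world in which the truth values of atoms do not depend on their arguments in these classes.*

*Proof.* Let $\omega$ be a MAP world, and draw $c$ uniformly from $\Delta_1\times\dots\times\Delta_r$. For a ground atom $g$, obtain $g[c]$ by overwriting every argument of class $E_j$ with $c_j$, for all $j$. The world $\omega^c$ defined by $\omega^c(g)=\omega(g[c])$ does not depend on those arguments.

For a grounding $\theta$ of a formula $f$, obtain $\theta[c]$ by resetting its variable of class $E_j$, if there is one, to $c_j$, for all $j$. Then $\theta$ makes $f$ true in $\omega^c$ exactly when $\theta[c]$ makes $f$ true in $\omega$. If $\theta$ is uniformly random and independent of $c$, then $\theta[c]$ is uniformly random, because each $c_j$ is given to at most one variable. Hence $\mathbb E\,N(f,\omega^c)=N(f,\omega)$, and so $\mathbb E\,W(\omega^c)=W(\omega)$. Some $\omega^c$ therefore has weight at least $W(\omega)$ and is a MAP world. □

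Consequently, each of these classes can be restricted to one constant, provided that the weight of every formula containing a variable of $E_j$ is multiplied by $|\Delta_j|$.

## 5 Summary and Future Work

We showed that the weight of a world in a non-shared MLN is the expected weight of its skeleton under independent coin flips. The reductions of Sarkhel et al. to a counting network and to Max-SAT both follow from this identity, for arbitrary real weights and predicate arities. The same averaging describes all MAP worlds when there are no self-joins and proves the single occurrence rule. A natural next question is how far the method extends to formulas with constraints such as $x\ne y$, where the sampled atoms are no longer independent.
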